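\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\price}{\mathsf{price}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\begin{document}

\title{Which Noisy Networks Make Parity Hard?\\[4pt]
\large Tight bounds for every connected network of minimum degree at least $\log N\log\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
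\maketitle

\begin{abstract}
We determine, up to a constant factor, the number of transmissions needed to compute the parity, majority or sum of $N$ bits with constant error on every connected noisy broadcast network of minimum degree at least $\log N\log\log N$. We use the model of Dutta, Kanoria, Manjunath and Radhakrishnan: the schedule is fixed in advance, and each reception is flipped independently with a known constant probability.

The answer is a graph parameter $\Phi$. Partition the sensors into groups, and give each group $I$ an audience of at least $|I|$ sensors. If every member of $I$ is heard by at least a $\rho$ fraction of the audience, charge each member $\log(1/\rho)+\log\log(4N/|I|)$. Then $\Phi$ is the least possible total charge.

The lower bound $\Omega(\Phi)$ holds on all connected networks. Its proof extracts the groups and their audiences from the protocol. It contains the $\Omega(N\log\log N)$ bound of Dutta et al.\ for random planar networks. Our upper bound shows that no connected network of minimum degree $\Omega(\log N)$ admits a lower bound of larger order than theirs.
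\end{abstract}

\section{Introduction}

A radio transmission reaches every sensor in range, and each of them hears it with different errors. A sensor network can use this diversity to correct errors much more cheaply than by repetition. How much it gains depends on who can hear whom. We study this dependence for a basic task: each of $N$ sensors holds a bit, and one sensor must learn the parity of the bits.

Two cases are well understood. When every sensor hears every other, Goyal, Kindler and Saks~\cite{GKS} compute even the sum with $O(N)$ transmissions. In the \emph{random planar network} $\mathcal N(N,R)$, the sensors are independent uniform points of the unit square, and two are linked if their distance is less than $R$. For $R$ near the connectivity threshold, Ying, Srikant and Dullerud~\cite{YSD} compute the sum with $O(N\log\log N)$ transmissions. Dutta, Kanoria, Manjunath and Radhakrishnan~\cite{DKMR} proved that parity needs $\Omega(N\log\log N)$ transmissions whenever $R\le N^{-\beta}$ for a constant $\beta>0$.

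These arguments need special networks. The protocols work inside cliques, and the lower bound uses many clusters whose neighborhoods are disjoint. A general network has neither. This leaves open whether another topology forces a larger lower bound, and which feature of a network makes parity expensive. We answer both questions for networks whose degrees are not too small, in the model of~\cite{DKMR}.

\begin{definition}[Noisy network and protocol]
A network is a connected undirected graph $G$ on a set $V$ of $N\ge2$ nodes, one of which is the sink. Node $v$ has an input bit $x_v$, private coins, and a set of neighbors $\Gamma(v)$.
\begin{description}
\item[Protocol:] A protocol for $G$ fixes a sequence of speakers, whose length is its cost. In its turn, a speaker broadcasts one bit computed from its input, its coins and what it has received. The sink produces the answer. A one-bit answer is broadcast as the last transmission.
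\item[Noise:] Each neighbor of the speaker receives the bit flipped with probability exactly $\epsilon$. All flips are independent.
\item[Error:] We write $\cost(G,f)$ for the least cost of a protocol that, on every input $x$, answers $f(x)$ with probability at least $1-\delta$.
\end{description}
\end{definition}

Logarithms are to base $2$ unless written $\ln$. The following parameter governs the cost.

\begin{definition}[Clusters and their price]
A cluster is a pair $(I,A)$ of sets of nodes, possibly overlapping, such that $1\le|I|\le|A|$ and the density
\[ \rho(I,A)=\min_{i\in I}\frac{|\Gamma(i)\cap A|}{|A|} \]
is positive. We call $A$ the audience of $I$, and put
\[ \price(I,A)=\log\frac1{\rho(I,A)}+\log\log\frac{4N}{|I|}. \]
A clustering is a family of clusters $(I_j,A_j)$ in which the sets $I_j$ partition $V$. The audiences may overlap. We define
\[ \Phi(G)=\min_{\text{clusterings}}\ \sum_j|I_j|\cdot\price(I_j,A_j). \]
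\end{definition}

Every price is at least $1$. A single node, with one neighbor as its audience, has price $\log\log4N$. Hence $N\le\Phi(G)\le N\log\log 4N$. Let $\dom(G)$ be the size of a smallest dominating set of $G$. Our main result is the following.

\begin{theorem}[The cost of parity]\label{thm:main}
Fix $\epsilon,\delta\in(0,\frac12)$ and $\kappa>0$. Let $f$ be parity, majority or sum, and let $G$ be a connected network on $N$ nodes.
\begin{enumerate}
\item[(a)] $\cost(G,f)=\Omega(\Phi(G))$.
\item[(b)] If the minimum degree is at least $\kappa\log N$, then $\cost(G,f)=O(\Phi(G)+\dom(G)\log N)$.
\item[(c)] If the minimum degree is at least $\log N\log\log N$, then $\cost(G,f)=\Theta(\Phi(G))$.
\end{enumerate}
The implied constants depend only on $\epsilon$, $\delta$ and, in (b), $\kappa$.
\end{theorem}

Bounds for particular networks now reduce to estimates of $\Phi$.

\begin{corollary}\label{cor:examples}
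Let $\epsilon,\delta,\kappa,f$ and $G$ be as above, and fix $\beta>0$.
\begin{enumerate}
\item[(a)] If the minimum degree is at least $\kappa\log N$, then $\cost(G,f)=O(N\log\log N)$.
\item[(b)] If the average degree is $d$, then $\cost(G,f)=\Omega(N\log\log(4N/d))$.
\item[(c)] For a sufficiently large constant $C$ and $C\sqrt{\log N/N}\le R\le1$, with probability $1-o(1)$ the cost on $\mathcal N(N,R)$ is $\Theta(N\log\log(4/R))$.
\item[(d)] Suppose $G$ is $d$-regular with $d\ge\log N\log\log N$, and every adjacency eigenvalue except the largest has absolute value at most $N^{1-\beta}$. Then $\cost(G,f)=\Theta(N\min\{\log(2N/d),\log\log N\})$.
\end{enumerate}
\end{corollary}

By (a), the networks treated in~\cite{DKMR} are as hard as any network of minimum degree $\Omega(\log N)$, whatever its diameter or girth. By (c) and (d), the degrees alone do not determine the cost. When they are of order $N/k$, with $4\le k\le\log N$, a random planar network needs $\Theta(N\log\log k)$ transmissions, while an expander as in (d) needs $\Theta(N\log k)$.

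\begin{remark}
The degree hypothesis in Theorem~\ref{thm:main}(c) is within a factor $O((\log\log N)^2)$ of the weakest possible. If the maximum degree is $o(\log N/\log\log N)$, then parity costs $\omega(\Phi(G))$; see Remark~\ref{rem:lowdegree}.
\end{remark}

\begin{remark}
Our upper bound uses the assumption that the noise is exactly $\epsilon$. The lower bound also applies to protocols that must tolerate any noise up to $\epsilon$. As in~\cite{DKMR}, a protocol may be tailored to $G$, and local computation is free.
\end{remark}

\subsection{Related work}

On the complete graph, Gallager~\cite{Gal} collected all the inputs at one node with $O(N\log\log N)$ transmissions, and Goyal, Kindler and Saks~\cite{GKS} proved this optimal. Efremenko, Kol and Saxena~\cite{EKS} showed that $O(N)$ rounds suffice there if the speakers need not be fixed in advance. We consider only fixed schedules.

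The work closest to ours is~\cite{DKMR} and its sequel by Dutta and Radhakrishnan~\cite{DR}, which extends the planar lower bound to majority. Both start from a geometric decomposition of the network. Kanoria and Manjunath~\cite{KM} compute OR on random planar networks with $O(N)$ transmissions, so Theorem~\ref{thm:main}(a) does not extend to all symmetric functions. Karamchandani, Appuswamy and Franceschetti~\cite{KAF} study how the cost of symmetric functions on noisy grids depends on the radius. Yang, Kar and Grover~\cite{YKG} allow arbitrary graphs, but their task is to collect all the inputs, and its cost grows with the distances to the sink. We know of no earlier characterization of the cost of parity over general topologies.

\subsection{Techniques}

The lower bound of~\cite{DKMR} is given a decomposition and uses it to analyze the protocol. We are given only the protocol and must find the decomposition. We begin with a simulation from~\cite{GKS,DKMR}, in which nodes receive noisy copies of their neighbors' inputs and then communicate on a noiseless blackboard. We compare an input $x$ with the inputs obtained by flipping one or two bits. If two flips usually had independent effects on the likelihood of the transcript, a truncated second moment calculation would show that the protocol cannot detect one random flip. So many pairs of flips must interact, and with a definite sign.

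The interaction is approximately a sum of covariances, one for each node that hears both flipped nodes. To justify the approximation we use hypercontractivity, together with the fact that revealing random coordinates reduces pairwise covariances~\cite{Mon,BRS}. Covariance matrices are positive semidefinite, so no single node can contribute much of the required sign, however often it speaks. Hence there are many nodes that each hear a sizable part of one large set. These nodes form the audience of a cluster.

The upper bound combines two protocols. The first handles any set of nodes at $O(\log\log N)$ transmissions each, plus an overhead. It uses parity checks computed by neighbors, as in~\cite{Gal,YKG}. Without cliques, a check is needed in many different places. We make it cheap to move by applying the checks to the errors of a preliminary estimate, so that nearly all of them are zero.

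The second protocol handles a large cluster at its price. As in~\cite{GKS}, the sum is found by averaging over many listeners. In a complete graph all listeners estimate the same number. Here they estimate different partial sums, and truncating their reports to a few bits would bias the average. We control this bias by multilevel sampling, an idea from Monte Carlo simulation~\cite{Giles}.

\subsection{Organization of the paper}

Section~\ref{sec:prelims} collects standard tools. Section~\ref{sec:main} states three lemmas and derives our results from them. The lemma behind the lower bound is proved in Sections~\ref{sec:board} and~\ref{sec:find}. The two protocols are given in Sections~\ref{sec:deliver} and~\ref{sec:count}. Section~\ref{sec:conclusions} describes what remains open.

\section{Preliminaries}\label{sec:prelims}

We assume that $N$ exceeds a suitable constant, since otherwise the results are trivial. A \emph{$\gamma$-noisy copy} of a bit is that bit flipped with probability exactly $\gamma$. We use four standard facts.

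\begin{enumerate}
\item[(F1)] For $0<\gamma\le\frac13$, a node can give its neighbors independent $\gamma$-noisy copies of a bit with $O(\log(1/\gamma))$ transmissions. It repeats the bit an odd number of times. Each neighbor takes the majority, and adds private noise to make the error exactly $\gamma$.
\item[(F2)] Using an error correcting code, a node can send $\ell$ bits with $O(\ell+\log(1/\gamma))$ transmissions, so that each neighbor decodes wrongly with probability at most $\gamma$.
\item[(F3)] A graph of minimum degree $\Delta$ has $\dom(G)\le N(1+\ln(\Delta+1))/(\Delta+1)$ \cite[Theorem 1.2.2]{AS}.
\item[(F4)] (Bonami's inequality; see~\cite[Chapter 9]{OD}.) For $g:\{-1,1\}^n\to\mathbb R$ and $0\le\theta\le1$, under the uniform measure,
$\sum_S\theta^{|S|}\hat g(S)^2\le(\E|g|^{1+\theta})^{2/(1+\theta)}$.
\end{enumerate}

A message is sent \emph{reliably} if it is sent by (F2) with $\gamma=N^{-3}$. Our protocols use $O(N)$ such messages. We analyze them as if none were ever misread, which changes the error probability by $o(1)$. A node that has to send something to itself simulates the channel with its coins.

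We will also use the inequality
\begin{equation}\label{eq:loglog}
\log\log(ab)\le\log a+\log\log b\qquad(a\ge1,\ b\ge4),
\end{equation}
which follows from $\log a\le2(a-1)\le(a-1)\log b$.

\begin{definition}[Gap protocol]
A gap protocol answers $0$ with probability at least $0.99$ on every input of weight $\floor{N/2}$, and answers $1$ with probability at least $0.99$ on every input of weight $\floor{N/2}+1$. We write $t_v$ for the number of transmissions of node $v$, and $T=\sum_vt_v$.
\end{definition}

A constant number of repetitions turns a protocol for parity, majority or sum into a gap protocol. In a gap protocol every $t_v$ is at least $1$: the sink announces the answer, and the input of any other node could not affect the answer if that node were silent. Thus $T\ge N$.

\begin{definition}[Backbone]
Fix a smallest dominating set $W$. Put $h(v)=v$ for $v\in W$, and otherwise let $h(v)$ be a neighbor of $v$ in $W$. The backbone $H$ is the graph on $W$ in which two nodes are adjacent if their distance in $G$ is at most $3$.
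\end{definition}

If $u$ and $v$ are adjacent in $G$, then $h(u)$ and $h(v)$ are equal or adjacent in $H$. In particular, $H$ is connected. An $\ell$-bit message can be relayed reliably across an edge of $H$ with $O(\ell+\log N)$ transmissions.

\section{Tight bounds for parity}\label{sec:main}

\subsection{First part of the proof}

The lower bound rests on the following lemma. It says that a cheap protocol forces a cheap cluster inside every large set of nodes that speak rarely.

\begin{lemma}[From protocols to clusters]\label{lem:cluster}
There is a constant $C=C(\epsilon)$ for which the following holds. Let $s\ge1$ be an integer, and consider a gap protocol with $T\le2^sN$. Let $U$ be a set of at least $2^{-s}N$ nodes, not containing the sink, with $t_i\le s$ for all $i\in U$. Then $G$ has a cluster $(I,A)$ with $I\subseteq U$ and $\price(I,A)\le Cs$.
\end{lemma}

This lemma is proved in Sections~\ref{sec:board} and~\ref{sec:find}.

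\subsection{Second part of the proof}

The upper bound uses one protocol for the expensive clusters and another for the cheap ones.

\begin{lemma}[Delivery to the backbone]\label{lem:deliver}
Suppose $G$ has minimum degree at least $\kappa\log N$, and let $U\subseteq V$. There is a protocol of cost $O(N+|U|\log\log N+|W|\log N)$ after which, on every input, with probability $1-o(1)$ the node $h(i)$ knows $x_i$ for all $i\in U$.
\end{lemma}

A \emph{leader} of a cluster $(I,A)$ is a node adjacent to every node of $I$.

\begin{lemma}[Counting in a cluster]\label{lem:count}
Let $(I,A)$ be a cluster of density $\rho$ that has a leader. Let $\Lambda\ge2$ be an integer with $|I|\ge2^{28}\Lambda^3/\rho^2$. There is a protocol of cost $O(|I|\log(\Lambda/\rho))$ after which, on every input, the leader knows $\sum_{i\in I}x_i$ with probability at least $1-4\cdot2^{-\Lambda}$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:deliver} and~\ref{sec:count}, respectively.

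\subsection{Putting the two parts together}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Given a gap protocol, we build a clustering of total price $O(T)$. Make the sink a singleton cluster, at price $\log\log4N=O(T)$. Let $s_0=\ceil{\log(T/N)}+1$, and run stages $s=s_0,s_0+1,\ldots$. In stage $s$, as long as at least $2^{-s}N$ uncovered nodes have $t_v\le s$, apply Lemma~\ref{lem:cluster} to these nodes and add the resulting cluster.

Every node $v$ other than the sink is covered in some stage $s(v)$, at price at most $Cs(v)$. After stage $s$, at most $|\{v:t_v>s\}|+2^{-s}N$ nodes are uncovered. Hence
\[ \sum_vs(v)\le s_0N+\sum_{s\ge s_0}\bigl(|\{v:t_v>s\}|+2^{-s}N\bigr)\le s_0N+T+N=O(T). \qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
It suffices to compute the sum. Start with an optimal clustering. We first refine it so that every cluster has a leader.

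Let $(I,A)$ have density $\rho$, and let $n=|I|$. For every nonempty $I'\subseteq I$, some node of $A$ has at least $\rho|I'|$ neighbors in $I'$. Repeatedly split off such a set of neighbors from what remains of $I$, keeping $A$ as its audience. Each piece has a leader and density at least $\rho$. Number the nodes of $I$ in the reverse order of their removal. Node number $q$ lies in a piece of size at least $\rho q$. By concavity, $n!\ge(n/e)^n$ and~\eqref{eq:loglog},
\[ \frac1n\sum_{q=1}^n\log\log\frac{4N}{\rho q}\le\log\log\frac{4eN}{\rho n}\le\price(I,A)+2. \]
Also $\log(1/\rho)\le\price(I,A)$. So the refined clustering has total price at most $4\Phi(G)$.

Call a cluster of the refined clustering \emph{cheap} if its price is at most $\frac12\log\log N$. In a cheap cluster $(I,A)$, both $1/\rho$ and $\log(4N/|I|)$ are at most $\sqrt{\log N}$. In particular $|I|\ge\sqrt N$, and Lemma~\ref{lem:count} applies with $\Lambda=\ceil{\log(8N/(\delta|I|))}$. It costs $O(|I|\price(I,A))$ and errs with probability at most $\delta|I|/(2N)$. The leader $u$ then sends its count reliably to $h(u)$, at cost $O(\log N)=O(|I|)$. Together, the cheap clusters cost $O(\Phi(G))$ and contribute error at most $\delta/2$.

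The set $U$ of remaining nodes satisfies $|U|\log\log N\le8\Phi(G)$. Apply Lemma~\ref{lem:deliver} to it. Finally, add up the counts along a spanning tree of $H$ and pass the total to the sink. This uses reliable messages of total cost $O(|W|\log N)$, and proves (b).

Under the hypothesis of (c), fact (F3) gives $\dom(G)\log N=O(N)=O(\Phi(G))$. So (c) follows from (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(a) By (F3), $\dom(G)\log N=O(N\log\log N)$. Also $\Phi(G)\le N\log\log4N$.

(b) A node $v\in I$ has degree at least $\rho|A|\ge\rho|I|$. By~\eqref{eq:loglog},
\begin{equation}\label{eq:degree}
\price(I,A)\ge\log\log\frac{4N}{\rho|I|}\ge\log\log\frac{4N}{|\Gamma(v)|}.
\end{equation}
Sum over $v$, and use the convexity of $y\mapsto\log\log(4N/y)$ on $(0,N]$.

(c) Divide the square into $\ceil{3/R}^2$ equal square cells. Nodes in one cell, or in two cells sharing a side, are adjacent. By Chernoff bounds, with probability $1-o(1)$ every cell contains between half and twice its expected number of nodes. Then the network is connected, all degrees are $\Theta(NR^2)$ and at least $\log N$, and $\dom(G)=O(R^{-2})=O(N/\log N)$. Each cell, as its own audience, has density at least $\frac12$ and price $O(\log\log(4/R))$. The upper bound follows from Theorem~\ref{thm:main}(b), and the lower bound from part (b).

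(d) The cluster $(V,V)$ has price $\log(2N/d)$. The better of this and the clustering into singletons gives the upper bound. For the lower bound, the expander mixing lemma~\cite[Chapter 9]{AS} says that $I\times A$ contains at most $d|I||A|/N+N^{1-\beta}\sqrt{|I||A|}$ adjacent pairs. So every cluster has $\rho\le d/N+N^{1-\beta}/|I|$. If $\rho\le2d/N$, its price is at least $\max\{1,\log(N/d)\}\ge\frac12\log(2N/d)$. Otherwise $\rho|I|\le2N^{1-\beta}$, and by~\eqref{eq:degree} its price is at least $\log\log(2N^\beta)$.
\end{proof}

\section{Translation from protocols to blackboard protocols}\label{sec:board}

In this section and the next, fix a gap protocol, $s$ and $U$ as in Lemma~\ref{lem:cluster}. Put $n=|U|$ and $B=(2/\epsilon)^s$. Then $B\ge4^s$, so $T\le Bn$.

Fix the inputs outside $U$ so that exactly $\floor{N/2}-\floor{n/2}$ of them are $1$. From now on an input is a vector $x\in\{0,1\}^U$, and the protocol distinguishes weight $\floor{n/2}$ from weight $\floor{n/2}+1$. The indices $i,j$ range over $U$. We write $x^i$ and $x^{ij}$ for $x$ with the indicated bits flipped.

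\subsection{The simulation}

For $i\in U\cap\Gamma(v)$, give node $v$ a string $y_{vi}$ of $s$ independent $\epsilon$-noisy copies of $x_i$. For other $i\in U$, let $y_{vi}$ be empty. The \emph{private data} $\omega_v$ consists of these strings and the coins of $v$. It does not include $x_v$. For fixed $x$, the $\omega_v$ are independent.

Following~\cite{GKS,DKMR}, the nodes simulate the protocol on a noiseless blackboard.
\begin{itemize}
\item A speaker outside $U$ writes its bit. Each neighbor adds $\epsilon$-noise privately.
\item A speaker $i\in U$ writes the bits $b_0,b_1$ that it would send if its input were $0$ or $1$. If $b_0=b_1$, each neighbor adds $\epsilon$-noise privately. Otherwise neighbor $v$ takes the next unused bit $y$ of $y_{vi}$, and regards $b_y$ as the bit received.
\end{itemize}
In each case the neighbors obtain fresh $\epsilon$-noisy copies of the correct bit. So the answer has the same distribution as before. It appears on the board, because the sink is outside $U$.

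\begin{remark}\label{rem:lowdegree}
The simulation, with a standard erasure argument (see~\cite{DR}), shows that parity costs $\Omega(N\log N/\Delta)$ when the maximum degree is $\Delta$. In a parity protocol of cost $T\ge N$, at least $N/2-1$ nodes other than the sink speak at most $s=\ceil{2T/N}$ times. The answer depends on each of their inputs only through at most $s\Delta$ noisy copies. A noisy copy can be generated by replacing the bit with a fair coin with probability $2\epsilon$. So each of these inputs is erased entirely with probability at least $(2\epsilon)^{s\Delta}$, independently. On uniform inputs, one such erasure makes the parity unpredictable. Hence $s\Delta=\Omega(\log N)$.
\end{remark}

We append one more step to the simulation. For each $v$ independently, public coins choose $r_v$ uniformly from $\{0,\ldots,t_v-1\}$, and then a list of $r_v$ independent uniform elements of $U$. Node $v$ writes $y_{vi}$ for every $i$ in its list. In all, $v$ writes at most $3st_v$ bits. The \emph{transcript} $\tau$ consists of the lists and everything written.

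\subsection{Likelihood ratios}

Let $R_v(\tau)$ be the set of values of $\omega_v$ for which $v$, reading the board as in $\tau$, writes what $\tau$ prescribes in each of its turns. Put $\phi_v(x)=\Pr_x[\omega_v\in R_v(\tau)]$. Then
\begin{equation}\label{eq:rectangle}
\Pr\nolimits_x[\tau]=\Pr[\text{the lists in }\tau]\cdot\prod_v\phi_v(x).
\end{equation}
Given $x$ and $\tau$, the $\omega_v$ remain independent, each being conditioned to lie in $R_v(\tau)$. The set of transcripts of positive probability is the same for all $x$, and we consider only these.

Fix $x$, and define
\[ z_{vi}=\frac{\Pr_{x^i}[y_{vi}]}{\Pr_x[y_{vi}]}-1. \]
On input $x$ these variables are independent and have mean zero. They satisfy $|z_{vi}|\le B$ and $1/B\le1+z_{vi}\le B$, and $z_{vi}=0$ unless $i\in\Gamma(v)$. Put
\[ m_{vi}=\E_x[z_{vi}\mid\tau],\qquad c_{vij}=\E_x[z_{vi}z_{vj}\mid\tau],\qquad \sigma_{vij}=c_{vij}-m_{vi}m_{vj}. \]
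A change of measure gives $\phi_v(x^i)/\phi_v(x)=1+m_{vi}$. For $i\ne j$, it also gives $\phi_v(x^{ij})/\phi_v(x)=\E_x[(1+z_{vi})(1+z_{vj})\mid\tau]$. By~\eqref{eq:rectangle},
\begin{equation}\label{eq:ratios}
L_i:=\frac{\Pr_{x^i}[\tau]}{\Pr_x[\tau]}=\prod_v(1+m_{vi}),\qquad
L_{ij}:=\frac{\Pr_{x^{ij}}[\tau]}{\Pr_x[\tau]}=\prod_v\bigl((1+m_{vi})(1+m_{vj})+\sigma_{vij}\bigr).
\end{equation}

\subsection{Moment bounds}

We need a version of the usual level-$d$ inequality.

\begin{proposition}\label{prop:level}
Let $z_1,\ldots,z_n$ be independent variables of mean zero with $|z_i|\le B$. Let $R$ be an event of probability $\alpha>0$ on the same space. Then
\[ \sum_{|S|=d}\E\Bigl[\prod_{i\in S}z_i\Bigm|R\Bigr]^2\le e^2B^{2d}\bigl(1+\ln(1/\alpha)\bigr)^d. \]
\end{proposition}

\begin{proof}
Given a point of the space, choose independent signs $\eta_i$ with means $z_i/B$. Unconditionally, $\eta$ is uniform on $\{-1,1\}^n$. The function $g(\eta)=\Pr[R\mid\eta]$ takes values in $[0,1]$ and has mean $\alpha$. Its Fourier coefficients are $\hat g(S)=\alpha B^{-|S|}\E[\prod_{i\in S}z_i\mid R]$. Apply (F4) with $\theta=1/(1+\ln(1/\alpha))$. The right side of (F4) is at most $\alpha^{2/(1+\theta)}\le\alpha^{2-2\theta}\le e^2\alpha^2$.
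\end{proof}

Write $\|m_v\|^2=\sum_im_{vi}^2$.

\begin{lemma}\label{lem:moments}
For every $x$ and $v$ the following hold, with absolute implied constants.
\begin{enumerate}
\item[(a)] $\E_xm_{vi}=0$, and $\E_x[c_{uij}c_{vij}]=0$ whenever $u\ne v$ and $i\ne j$.
\item[(b)] $\E_x\|m_v\|^4$ and $\E_x\sum_{i\ne j}c_{vij}^2$ are $O(B^6t_v^2)$. In particular, $\E_x\|m_v\|^2=O(B^3t_v)$.
\item[(c)] $\E_x\sum_{i\ne j}\sigma_{vij}^2=O(B^6t_vn^{2/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E_xm_{vi}=\E_xz_{vi}=0$. By conditional independence, $c_{uij}c_{vij}=\E_x[z_{ui}z_{uj}z_{vi}z_{vj}\mid\tau]$. Unconditionally, the four factors are independent with mean zero.

(b) Fix the lists and the private data of all other nodes. At most $2^{3st_v}$ transcripts remain possible, and each occurs with probability equal to its value of $\phi_v(x)$. Hence $\E_x[1/\phi_v(x)]\le2^{3st_v}$. By Markov's inequality, $\ln(1/\phi_v(x))$ exceeds $3st_v+a$ with probability at most $e^{-a}$. Therefore
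\[ \E_x\bigl(1+\ln(1/\phi_v(x))\bigr)^2=O(s^2t_v^2)=O(B^2t_v^2). \]
Now apply Proposition~\ref{prop:level} to the event $R_v(\tau)$, with $d=1$ and $d=2$.

(c) If $t_v\le n^{2/3}$, this follows from (b) and $\sigma_{vij}^2\le2c_{vij}^2+2m_{vi}^2m_{vj}^2$. For larger $t_v$ we use the appended step, with the variance argument of~\cite{BRS}.

Fix $j$, and let $i_1,i_2,\ldots$ be independent uniform elements of $U$. Let $\mathcal F_r$ consist of the board before the appended step, the indices $i_1,\ldots,i_r$ and the strings $y_{vi_1},\ldots,y_{vi_r}$. Put $V_r=\E_x\Var(z_{vj}\mid\mathcal F_r)$, so that $0\le V_r\le B^2$.

Under any distribution, conditioning on $y_{vi}$ lowers the expected variance of $z_{vj}$ by $\Var(\E[z_{vj}\mid y_{vi}])$. Since $z_{vi}$ is a function of $y_{vi}$, the Cauchy--Schwarz inequality shows that this is at least $\Cov(z_{vi},z_{vj})^2/B^2$. Thus
\[ V_r-V_{r+1}\ge\frac1{B^2n}\sum_i\E_x\bigl[\Cov(z_{vi},z_{vj}\mid\mathcal F_r)^2\bigr]. \]
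What the other nodes reveal in the appended step does not change the conditional law of $\omega_v$. So averaging over $0\le r<t_v$ gives $\sum_i\E_x\sigma_{vij}^2\le B^4n/t_v$. Summing over $j$ gives the bound $B^4n^2/t_v$, which is at most $B^4t_vn^{2/3}$ when $t_v>n^{2/3}$.
\end{proof}

\section{Analysis of blackboard protocols}\label{sec:find}

We now prove Lemma~\ref{lem:cluster}. Let $K=C_0B^7$, where $C_0$ is a sufficiently large absolute constant. Then $\log K=O(s)$. If $n<e^{30K}$, then $N\le2^se^{30K}$, and any node of $U$ forms a singleton cluster of price $\log\log4N=O(s)$. So we assume that
\[ n\ge e^{30K}. \]

\subsection{Choosing an input and a transcript}

Call $i$ \emph{good} for $(x,\tau)$ if $\sum_vm_{vi}^2\le K$ and $L_i\le e^K$.

\begin{claim}\label{clm:input}
There is an input $x$ of weight $\floor{n/2}$ whose set of zeros $Z$ satisfies
\[ \avg_{i\in Z}\ \Pr\nolimits_{x^i}[\,i\text{ is good for }(x,\tau)\,]\ge0.99. \]
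\end{claim}

\begin{proof}
Fix $x$ and $i$, and put $x'=x^i$. Let $m'_{vi}$ be defined like $m_{vi}$, but with $x'$ in place of $x$. Then $(1+m_{vi})(1+m'_{vi})=1$, which gives
\[ |m_{vi}|\le B|m'_{vi}|,\qquad \ln(1+m_{vi})\le m_{vi}\le-m'_{vi}+B(m'_{vi})^2. \]
Let $F=\E_{x'}\sum_v(m'_{vi})^2$. The first inequality gives $\E_{x'}\sum_vm_{vi}^2\le B^2F$. The second, with Lemma~\ref{lem:moments}(a), gives $\E_{x'}\ln L_i\le BF$. The negative part of $\ln L_i$ is at most $1/L_i$, whose mean on input $x'$ is $1$. So the positive part has mean at most $BF+1$. By Markov's inequality, on input $x'$ the index $i$ fails to be good with probability at most $(B^2F+BF+1)/K$.

Now let $x$ be uniform of weight $\floor{n/2}$, and let $i$ be uniform among its zeros. Given $x'$, the index $i$ is uniform among the ones of $x'$, which number at least $n/2$. By Lemma~\ref{lem:moments}(b), the average of $F$ is $O(B^3T/n)=O(B^4)$. The average failure probability is therefore $O(B^6/K)$, which is at most $0.01$ for large $C_0$.
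\end{proof}

Fix this $x$, and note that $|Z|\ge n/2$. Let $S=S(\tau)$ be the set of good indices in $Z$. With the convention $L_{ii}=L_i^2$, define
\[ Y_1=\frac1{|Z|}\sum_{i\in S}L_i,\qquad Y_2=\frac1{|Z|^2}\sum_{i,j\in S}L_{ij}. \]
Let $Q=\{v:t_v\le e^{3K}\}$ be the set of \emph{quiet} nodes. It does not depend on $\tau$.

\begin{claim}\label{clm:transcript}
There is a transcript $\tau$ for which $Y_1\ge1$, $Y_1^2\ge e^3Y_2$, and
\begin{equation}\label{eq:three}
\sum_v\sum_{i\ne j}\sigma_{vij}^2\le e^{3K}n^{5/3},\qquad
\sum_{i\ne j}\Bigl(\sum_{v\in Q}c_{vij}\Bigr)^2\le e^{6K}n,\qquad
\sum_{v\in Q}\|m_v\|^4\le e^{6K}n.
\end{equation}
\end{claim}

\begin{proof}
By Claim~\ref{clm:input} and the correctness of the protocol,
\[ \E_x[Y_1\cdot\mathbf 1\{\text{answer }1\}]=\avg_{i\in Z}\Pr\nolimits_{x^i}[\,i\text{ is good and the answer is }1\,]\ge0.98. \]
Since $\Pr_x[\text{answer }1]\le0.01$, the Cauchy--Schwarz inequality gives $\E_xY_1^2\ge96$. On the other hand, $\E_xL_{ij}=1$ for $i\ne j$, so $\E_xY_2\le1+e^{2K}/|Z|\le2$.

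Let $\mathcal E$ be the event that $Y_1\ge1$ and $Y_1^2\ge e^3Y_2$. Outside $\mathcal E$ we have $Y_1^2\le1+e^3Y_2$, and everywhere $Y_1\le e^K$. Thus $96\le1+2e^3+e^{2K}\Pr_x[\mathcal E]$, which implies $\Pr_x[\mathcal E]\ge e^{-2K}$.

We have $T\le Bn$ and $\sum_{v\in Q}t_v^2\le e^{3K}Bn$. By Lemma~\ref{lem:moments}, the three sums in~\eqref{eq:three} have means $O(B^7n^{5/3})$, $O(B^7e^{3K}n)$ and $O(B^7e^{3K}n)$. For the second sum, the cross terms vanish by part (a) of that lemma. By Markov's inequality, each bound in~\eqref{eq:three} fails with probability at most $Ke^{-3K}$. Since $3Ke^{-3K}<e^{-2K}$, some transcript in $\mathcal E$ satisfies all three.
\end{proof}

Fix this $\tau$. Define a probability distribution $w$ on $U$ by $w_i=L_i/(|Z|Y_1)$ for $i\in S$, and $w_i=0$ otherwise. It is supported on good indices, and
\begin{equation}\label{eq:wmax}
w_i\le e^{2K}/n\quad\text{for all }i.
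\end{equation}

\subsection{Interaction between two flips}

\begin{claim}\label{clm:interaction}
$\displaystyle\sum_{v\in Q}\Bigl(\sum_iw_im_{vi}\Bigr)^2\ge1$.
\end{claim}

\begin{proof}
For an array $g_{ij}$, write $\langle g_{ij}\rangle=\sum_{i\ne j}w_iw_jg_{ij}$. By Cauchy--Schwarz and~\eqref{eq:wmax},
\begin{equation}\label{eq:bracket}
\langle|g_{ij}|\rangle^2\le\langle g_{ij}^2\rangle\le e^{4K}n^{-2}\sum_{i\ne j}g_{ij}^2.
\end{equation}
We have $\sum_{i,j}w_iw_jL_{ij}/(L_iL_j)=Y_2/Y_1^2\le e^{-3}$. The ratios on the diagonal equal $1$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Bigl\langle\ln\frac{L_{ij}}{L_iL_j}\Bigr\rangle\le-3.
\end{equation}

\emph{Linearization.} Fix $v$ and $i\ne j$, and let $p=(1+m_{vi})(1+m_{vj})+\sigma_{vij}$. This is a conditional mean of $(1+z_{vi})(1+z_{vj})$, so $p\ge B^{-2}$. Also $|p-1|\le B(|\sigma_{vij}|+|m_{vi}|+|m_{vj}|)$. Using $\ln y\ge1-1/y$, we get
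\[ \ln\frac p{(1+m_{vi})(1+m_{vj})}\ge\frac{\sigma_{vij}}p\ge\sigma_{vij}-B^3|\sigma_{vij}|\bigl(|\sigma_{vij}|+|m_{vi}|+|m_{vj}|\bigr). \]
Put $\Sigma_{ij}=(\sum_v\sigma_{vij}^2)^{1/2}$. Sum over $v$, using~\eqref{eq:ratios} and Cauchy--Schwarz. For good $i\ne j$ this gives
\[ \ln\frac{L_{ij}}{L_iL_j}\ge\sum_v\sigma_{vij}-B^3\bigl(\Sigma_{ij}^2+2\sqrt K\,\Sigma_{ij}\bigr). \]
By~\eqref{eq:three} and~\eqref{eq:bracket}, $\langle\Sigma_{ij}^2\rangle\le e^{7K}n^{-1/3}\le e^{-3K}$. So the bracket of the error term is at most $B^3(e^{-3K}+2\sqrt Ke^{-3K/2})\le\frac12$. With~\eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:negative}
\sum_v\langle\sigma_{vij}\rangle\le-\tfrac52.
\end{equation}

\emph{Nodes that are not quiet.} For each $v$, the matrix $(\sigma_{vij})_{i,j}$ is a covariance matrix, and hence positive semidefinite. Therefore
\[ \langle\sigma_{vij}\rangle\ge-\sum_iw_i^2\sigma_{vii}\ge-B^2e^{2K}/n. \]
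At most $e^{-3K}Bn$ nodes lie outside $Q$. Together they contribute at least $-B^3e^{-K}\ge-\frac12$ to~\eqref{eq:negative}.

\emph{Quiet nodes.} It follows that
\[ -2\ge\sum_{v\in Q}\langle\sigma_{vij}\rangle=\Bigl\langle\sum_{v\in Q}c_{vij}\Bigr\rangle-\sum_{v\in Q}\langle m_{vi}m_{vj}\rangle. \]
By~\eqref{eq:three} and~\eqref{eq:bracket}, the first term on the right has absolute value at most $e^{5K}/\sqrt n\le1$. Since $\langle m_{vi}m_{vj}\rangle\le(\sum_iw_im_{vi})^2$, the claim follows.
\end{proof}

\subsection{Obtaining the cluster}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Put $q_v=\sum_iw_im_{vi}^2$. Since $w$ is supported on good indices, $\sum_vq_v\le K$. Since $m_{vi}=0$ unless $i\in\Gamma(v)$, Claim~\ref{clm:interaction} and Cauchy--Schwarz give
\[ \sum_{v\in Q}w(\Gamma(v))\,q_v\ge1. \]
Define the audience to be
\[ A=\{v\in Q:\ w(\Gamma(v))\ge1/(2K)\}. \]
Nodes outside $A$ contribute at most $\frac12$ to the last sum, so $\sum_{v\in A}q_v\ge\frac12$. By~\eqref{eq:three} and~\eqref{eq:wmax}, $\sum_{v\in Q}q_v^2\le e^{10K}/n$. Cauchy--Schwarz now gives $|A|\ge e^{-10K}n/4$.

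Next,
\[ \sum_iw_i\frac{|\Gamma(i)\cap A|}{|A|}=\avg_{v\in A}w(\Gamma(v))\ge\frac1{2K}. \]
Hence the set $J$ of nodes $i\in U$ with $|\Gamma(i)\cap A|\ge|A|/(4K)$ has $w(J)\ge1/(4K)$. By~\eqref{eq:wmax}, $|J|\ge e^{-2K}n/(4K)$.

Take $I\subseteq J$ of size $\min\{|J|,|A|\}$, which is at least $e^{-11K}2^{-s}N$. Then $(I,A)$ is a cluster of density at least $1/(4K)$, and
\[ \price(I,A)\le\log(4K)+\log(16K+s+2)=O(s). \qedhere\]
\end{proof}

\section{Delivery of inputs to the backbone}\label{sec:deliver}

In this section we prove Lemma~\ref{lem:deliver}. Put
\[ L=\ceil{\log N},\qquad k=\ceil{\frac{\kappa\log N}{10\log\log N}},\qquad r=\ceil{b\log L},\qquad\gamma=L^{-b}, \]
where $b$ is a sufficiently large constant depending on $\kappa$. Note that $4k\le L$ and $k\log L=\Theta(\log N)$.

\subsection{Choosing the checks}

There is a set of $O(N/\log\log N)$ \emph{witnesses} that contains at least $4k$ neighbors of every node. To find one, include each node with probability $1/\log\log N$. By a Chernoff bound, a given node has fewer than $4k$ included neighbors with probability at most $e^{-k}$. Adding $4k$ neighbors of each such node adds at most $4ke^{-k}N$ nodes in expectation.

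Each $i\in U$ selects $4k$ witnesses among its neighbors. Each witness divides the nodes that selected it into as few blocks of size at most $L$ as possible. A \emph{check} $\chi$ consists of a witness $v_\chi$ and one of its blocks $S_\chi$. There are at most $O(N/\log\log N)+4k|U|/L=O(N/\log\log N)$ checks. Each $i\in U$ lies in exactly $4k$ of them. Let $U_i$ be the union of their blocks, so that $|U_i|\le L^2$.

Choose labels $a_{\chi,i}\in\mathbb F_2^r$ for $i\in S_\chi$. For a binary vector $g$, put $\chi(g)=\sum_{i\in S_\chi}g_ia_{\chi,i}$.

\begin{claim}\label{clm:labels}
The labels can be chosen so that the following holds for all $i\in U$. If $g\in\{0,1\}^{U_i}$ has $g_i=1$ and weight at most $2k$, then fewer than $2k$ of the checks containing $i$ vanish on $g$.
\end{claim}

\begin{proof}
Choose the labels uniformly and independently. For fixed $i$ and $g$, the $4k$ values $\chi(g)$ are independent and uniform. So the probability of any violation is at most $N(L^2+1)^{2k}2^{4k}2^{-2kr}$. This is less than $1$ when $b$ is large.
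\end{proof}

\subsection{The protocol}

\begin{enumerate}
\item Each $i\in U$ gives $h(i)$ a $\gamma$-noisy copy $\hat x_i=x_i\oplus e_i$ of its input.
\item Each node of $W$ reliably broadcasts the list of copies it received. Now each $i\in U$ knows $e_i$.
\item Each $i\in U$ gives its neighbors $\gamma$-noisy copies of $e_i$.
\item For each check $\chi$, the witness $v_\chi$ evaluates $\chi$ on its copies. It sends the result to $h(v_\chi)$ using (F2) with error $\gamma$. Write the decoded value as $s_\chi=\chi(e)+\nu_\chi$.
\item For each check $\chi$ and each $i\in S_\chi$, the value $s_\chi$ is carried from $h(v_\chi)$ to $h(i)$, as described in Claim~\ref{clm:route}.
\item For each $i\in U$, node $h(i)$ finds a vector $e'\in\{0,1\}^{U_i}$ of weight at most $k$ such that $\chi(e')=s_\chi$ for all but at most $k$ of the checks containing $i$. It takes $\hat x_i\oplus e'_i$ as the value of $x_i$.
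\end{enumerate}

Steps 1--4 cost $O(N+|U|\log\log N+|W|\log N)$.

Call the $e_i$ and the $\nu_\chi$ \emph{fault variables}. The $e_i$ are independent, and each is $1$ with probability $\gamma$. Given $e$, the $\nu_\chi$ are independent, because they involve disjoint sets of receptions. Each is nonzero with conditional probability at most $(L+1)\gamma\le L^{2-b}$. So any $j$ given fault variables are all nonzero with probability at most $L^{(2-b)j}$.

Put $k_m=\max\{k,\ceil{m/L^6}\}$. For any fixed set of $m$ fault variables and large $b$,
\begin{equation}\label{eq:faults}
\Pr[\text{more than }k_m\text{ of them are nonzero}]\le\binom m{k_m}L^{(2-b)k_m}\le(3L^{8-b})^{k_m}\le N^{-3}.
\end{equation}

\begin{claim}\label{clm:route}
Step 5 can be performed with $O(N+|W|\log N)$ transmissions and failure probability $o(1)$.
\end{claim}

\begin{proof}
We cover $H$ with shallow trees by ball growing~\cite{AP}. Take a node of the remaining graph, and let $B_t$ be the ball of radius $t$ around it in that graph. Choose the least $t$ with $|B_{t+1}|\le2|B_t|$; then $t\le L$. Record a breadth-first tree of $B_{t+1}$, delete $B_t$, and repeat. The recorded trees have depth at most $L+1$ and at most $2|W|$ nodes in total. Both ends of any edge of $H$ lie in the tree recorded when the first of them is deleted.

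Step 5 consists of at most $LN$ requests $(\chi,i)$. The source and destination of each request are equal or adjacent in $H$. Route the request up to the root of a tree containing both, and then down. Let $\lambda_g$ be the number of requests that use the directed tree edge $g$. Then $\sum_g\lambda_g=O(L^2N)$.

In each tree, use the upward edges in order from the leaves, and then the downward edges in order from the root. Each directed edge $g$ carries a single message, which describes the list of values of its $\lambda_g$ requests. This list is a fixed function of $m\le(L+1)\lambda_g$ fault variables. By~\eqref{eq:faults}, except with probability $N^{-3}$, it belongs to a set of lists that is known in advance and has size at most
\[ \sum_{j\le k_m}\binom mj2^{rj}\le(3L^62^r)^{k_m}. \]
The sender reliably transmits the index of its list in this set, or an arbitrary index if the list is not there. It does not need to know the fault variables to do so. The index has $O(k_m\log L)=O(\log N+\lambda_g/L^4)$ bits. There are at most $4|W|$ directed tree edges. Summing over them gives the stated cost and failure probability.
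\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deliver}]
It remains to justify Step 6. Since $k_m=k$ for $m\le L^2$, inequality~\eqref{eq:faults} shows that with probability $1-o(1)$ the following holds for every $i\in U$: the vector $e$ has weight at most $k$ on $U_i$, and at most $k$ of the checks containing $i$ have $\nu_\chi\ne0$.

In that case the restriction of $e$ to $U_i$ is a valid choice in Step 6. For any valid choice $e'$, the vector $e\oplus e'$ has weight at most $2k$ on $U_i$, and at least $2k$ of the checks containing $i$ vanish on it. By Claim~\ref{clm:labels}, $e'_i=e_i$.
\end{proof}

\section{Counting in a cluster}\label{sec:count}

In this section we prove Lemma~\ref{lem:count}. Let $n=|I|$, and let $m$ be the power of two with $n/(2\Lambda)<m\le n/\Lambda$. Put
\[ \lambda=2^{-28}\rho^2/\Lambda^3,\qquad\theta=2^{-9}\sqrt m. \]
Averages over $a$ are taken over the audience $A$.

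\subsection{From the sum to an average}

We first make the noise additive and independent of the input. Suppose a node holds a $\frac\lambda{1+\lambda}$-noisy copy of a bit $x_i$. It draws an integer $g\ge0$ with $\Pr[g=j]=(1-\lambda)\lambda^j$. It outputs $1+g$ if its copy is $1$, and $-g$ otherwise. For either value of $x_i$, the output is $x_i+\zeta$, where
\[ \Pr[\zeta=j]=\frac{1-\lambda}{1+\lambda}\,\lambda^{|j|}\qquad(j\in\mathbb Z). \]
This two-sided geometric noise is familiar from differential privacy~\cite{GRS}. Since $\lambda\le\frac18$, for $|t|\le1$ we have
\begin{equation}\label{eq:mgf}
\E e^{t\zeta}=\Bigl(1-\frac{2\lambda(\cosh t-1)}{(1-\lambda)^2}\Bigr)^{-1}\le e^{2\lambda t^2}.
\end{equation}

Each $i\in I$ sends its input twice using (F1). From the first round, each neighbor $a\in A$ obtains $x_i+\zeta_{ai}$. From the second, the leader obtains $x_i+\hat\zeta_i$. All these noise variables are independent. The cost is $O(n\log(\Lambda/\rho))$.

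Let $d_i=|\Gamma(i)\cap A|$, so that $d_i\ge\rho|A|\ge\rho n$. Define
\[ Y_a=\sum_{i\in I\cap\Gamma(a)}\frac{|A|}{d_i}(x_i+\zeta_{ai}),\qquad
\hat Y_a=\sum_{i\in I\cap\Gamma(a)}\frac{|A|}{d_i}(x_i+\hat\zeta_i),\qquad
D_a=\frac{Y_a-\hat Y_a}\theta. \]
Node $a$ knows $Y_a$, and the leader knows every $\hat Y_a$. The joint distribution of the $D_a$ does not depend on $x$.

\begin{claim}\label{clm:conc}
$\Pr\bigl[\,|\avg_aY_a-\sum_{i\in I}x_i|\ge\frac14\,\bigr]\le4e^{-2\Lambda}$, and $\Pr[\,\avg_aD_a^6>1\,]\le4e^{-6\Lambda}$.
\end{claim}

\begin{proof}
The variable $\avg_aY_a-\sum_ix_i$ is a linear combination of the $\zeta_{ai}$ with coefficients $1/d_i\le1/(\rho n)$. Their squares sum to $\sum_i1/d_i\le1/\rho$. Each $D_a$ is a linear combination of at most $2n$ noise variables, with coefficients of absolute value at most $1/(\rho\theta)$. Their squares sum to at most $2^{20}\Lambda/\rho^2$.

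Since $n\ge2^{28}\Lambda^3/\rho^2$, all these coefficients have absolute value at most $1/(8\Lambda)$. If $X$ is any of these linear combinations, \eqref{eq:mgf} gives $\E e^{\pm8\Lambda X}\le e^{1/2}$. Hence $\E e^{8\Lambda|X|}\le4$, and the first bound follows from Markov's inequality.

For the second bound, convexity and $|y|\le e^{|y|-1}$ give
\[ \E\bigl(\avg_aD_a^6\bigr)^\Lambda\le\avg_a\E|D_a|^{6\Lambda}\le4e^{-6\Lambda}. \]
Apply Markov's inequality again.
\end{proof}

Let $\bar D=\avg_aD_a$. Since $\avg_aY_a=\avg_a\hat Y_a+\theta\bar D$, it now suffices for the leader to estimate $\theta\bar D$ to within $\frac14$.

\subsection{Estimating the average}

For $\ell\ge0$ put $g_\ell(y)=2^\ell\sin(y/2^\ell)$. Then $|g_\ell(y)-y|\le4^{-\ell}|y|^3/6$. Let $f_0=g_0$, and let $f_\ell=g_\ell-g_{\ell-1}$ for $\ell\ge1$. We have
\begin{equation}\label{eq:levels}
|f_0(y)|\le1,\qquad|f_\ell(y)|\le4^{-\ell}|y|^3\quad(\ell\ge1).
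\end{equation}

\begin{claim}\label{clm:query}
For any $a\in A$ and $\ell\ge0$, the leader can obtain an estimate of $f_\ell(D_a)$ with $O((\ell+1)^2)$ transmissions. Conditioned on all the $Y_a$ and $\hat Y_a$, the estimate is unbiased and has variance at most $4^{1-\ell}$, and separate estimates are independent.
\end{claim}

\begin{proof}
If $a$ has no neighbor in $I$, then $f_\ell(D_a)=0$ and nothing need be sent. Otherwise a walk of length two joins $a$ to the leader.

By the subtraction formula for sines, $f_\ell(D_a)$ is a linear combination of at most four numbers known to $a$: the sines and cosines of $Y_a/(\theta2^\ell)$ and $Y_a/(\theta2^{\ell-1})$. The coefficients are known to the leader and have absolute value at most $2^\ell$. So it suffices to convey each of these numbers $y\in[-1,1]$ independently, without bias and with variance at most $16^{-\ell}$.

Node $a$ rounds $y+1$ at random to one of the two nearest multiples of $4^{-\ell}$, preserving its mean. This adds variance at most $16^{-\ell}/4$. The result has $2\ell+2$ binary digits. Each digit is relayed to the leader by (F1), with $O(\ell+1)$ transmissions per hop, so that it arrives flipped with a known probability $p\le16^{-\ell}/100$. The leader replaces a received digit $b$ by $(b-p)/(1-2p)$. This is an unbiased estimate of the digit sent, with variance at most $2p$. The squares of the place values sum to at most $16/3$, so the total variance is at most $16^{-\ell}$.
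\end{proof}

A \emph{trial} is defined as follows. For each $\ell=0,\ldots,\log m$, choose a list $A_\ell$ of $m2^{-\ell}$ independent uniform elements of $A$. Put
\[ Z=\sum_{\ell=0}^{\log m}\frac{2^\ell}m\sum_{a\in A_\ell}f_\ell(D_a). \]
The leader computes $\tilde Z$, the same expression with each term estimated by Claim~\ref{clm:query}. A trial costs $\sum_\ell m2^{-\ell}\,O((\ell+1)^2)=O(m)$ transmissions. The lists determine the schedule, so they will have to be fixed in advance.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Run $\Lambda$ independent trials, at total cost $O(n)$. Let $M$ be a median of the values $\tilde Z$. The leader answers with the integer nearest to $\avg_a\hat Y_a+\theta M$.

Call a trial \emph{badly sampled} if $\theta|Z-\bar D|\ge\frac18$. Condition on a vector $(D_a)$ with $\avg_aD_a^6\le1$. Over the choice of lists, the mean of $Z$ telescopes to $\avg_ag_{\log m}(D_a)$, which is within $1/(6m^2)$ of $\bar D$. By~\eqref{eq:levels}, the variance of $Z$ is at most $\sum_\ell16^{-\ell}2^\ell/m\le8/(7m)$. So $\E(Z-\bar D)^2\le2/m$, and a trial is badly sampled with probability at most $128\theta^2/m\le2^{-9}$. By conditional independence, at least $\Lambda/4$ trials are badly sampled with probability at most $2^\Lambda2^{-9\Lambda/4}\le2^{-\Lambda}$.

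Without the conditioning, Claim~\ref{clm:conc} bounds the probability of this event by $2^{-\Lambda}+4e^{-6\Lambda}$. The event depends only on the lists and on $(D_a)$, whose distribution is the same for all inputs. We can therefore fix the lists so that the same bound holds for every input. The protocol now has a fixed schedule.

Call a trial \emph{badly received} if $\theta|\tilde Z-Z|\ge\frac18$. For any lists and any values of the $Y_a$ and $\hat Y_a$, Claim~\ref{clm:query} gives
\[ \E(\tilde Z-Z)^2\le\sum_\ell4^{1-\ell}2^\ell/m\le8/m. \]
So, under this conditioning, the trials are badly received independently, each with probability at most $512\theta^2/m=2^{-9}$. At least $\Lambda/4$ of them are badly received with probability at most $2^{-\Lambda}$.

If fewer than $\Lambda/4$ trials are bad in each sense, then $\theta|M-\bar D|<\frac14$. If also $|\avg_aY_a-\sum_ix_i|<\frac14$, the answer is correct. The error probability is therefore at most $2\cdot2^{-\Lambda}+4e^{-6\Lambda}+4e^{-2\Lambda}\le4\cdot2^{-\Lambda}$.
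\end{proof}

\section{Conclusions}\label{sec:conclusions}

On every connected network of minimum degree at least $\log N\log\log N$, the cost of parity, majority and sum is, up to a constant factor, the price of the best clustering. On these networks, a protocol can use $o(N\log\log N)$ transmissions only if almost all nodes lie in very large groups that are heard densely by equally large audiences. The lower bound of~\cite{DKMR} corresponds to the case in which a small radius rules out such groups.

Two questions remain. For minimum degree between $\kappa\log N$ and $\log N\log\log N$, our bounds match whenever $\dom(G)\log N=O(\Phi(G))$. This covers the random planar networks of Corollary~\ref{cor:examples}(c) and all networks of average degree at most $N^{1-\beta}$. We do not know whether the domination term is ever needed in this range, and we have no characterization for smaller degrees. Second, we do not know whether $\Phi(G)$ can be approximated within a constant factor in polynomial time.

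\end{document}
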